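\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}
\newcommand{\cS}{\mathcal S}\newcommand{\cU}{\mathcal U}
\newcommand{\cP}{\mathcal P}\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}\newcommand{\cQ}{\mathcal Q}
\newcommand{\cA}{\mathcal A}\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}
\newcommand{\bs}{\mathbf s}\newcommand{\bu}{\mathbf u}
\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}
\newcommand{\bS}{\mathbf S}\newcommand{\bZ}{\mathbf Z}
\newcommand{\E}{\mathbb E}\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Reliable Communication over Arbitrarily Varying Channels under Rate-Restricted Jamming}
\author{Claude}
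\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An interferer that transmits information sends words of a codebook. We study finite Arbitrarily Varying Channels (AVCs) whose state sequence lies in an arbitrary codebook of rate at most $\rho>0$. Sender and receiver know this codebook, only the receiver knows how it is interleaved, and capacity refers to the worst codebook. For every such AVC we give single-letter formulas for the common randomness assisted capacity and for the two critical values of $\rho$ at which deterministic coding breaks down under average and under maximum error. Except at its critical value, we also determine the deterministic average error capacity, and show that it equals the maximum error capacity with a privately randomized encoder. For deterministic codes under maximum error we prove single-letter bounds. They coincide at every $\rho$ for left-invertible channel matrices, and at small $\rho$ for positive matrices with distinct rows.
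\end{abstract}
\begin{IEEEkeywords}
Unknown interference, arbitrarily varying channel, symmetrizability, maximum error, rate-restricted jamming.
\end{IEEEkeywords}

\section{Introduction}
Much of the interference in a shared frequency band comes from other transmitters. They do not coordinate with the link they disturb, but they have messages of their own to deliver, so their signals are codewords. Arendt, N\"otzel and Boche \cite{anb} modeled this situation in vehicular networks by an Arbitrarily Varying Channel (AVC) whose jammer must hold each state for $J$ channel uses. For channel matrices with distinct rows they showed that the maximum error capacity is positive once $J$ is large. They also gave an upper and a lower bound, the latter of size at most $(\log 2)/J$. Their jammer is an interferer with a repetition code, and actual interferers use other codes. This raises two questions. Which rate can be guaranteed against \emph{every} interfering code of rate $\rho$? How large must $\rho$ be before the link can break down?

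For an unrestricted jammer the answers are classical. Blackwell, Breiman and Thomasian \cite{bbt} found the capacity with Common Randomness (CR). The deterministic average error capacity is either this number or zero \cite{a78}, and it is zero exactly for symmetrizable AVCs \cite{eri,cn}. Under maximum error, Kiefer and Wolfowitz \cite{kw} characterized positivity. Ahlswede \cite{a80} and Csisz\'ar and K\"orner \cite{ck} found the capacity for large classes of channels. The general case contains Shannon's zero-error problem \cite{a70}.

Restrictions on the jammer have mostly been expressed through the empirical distribution of the states, over the whole block \cite{cn} or over sliding windows \cite{dey}. The method of types then applies. A bound on the \emph{number} of state sequences gives no such description. Interfering codebooks are well understood when they are drawn at random \cite{bek}. For modulo-additive channels with feedback, achievable rates have been related to the compressibility of the noise \cite{lf}. We know of no earlier capacity formula for a general channel and a worst-case interfering codebook.

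We show that this problem has single-letter answers. We allow the interferer to interleave its codewords in a way that the receiver learns, for example from a header, and the sender does not. Theorem~\ref{thm:cr} gives the CR-assisted capacity. Theorem~\ref{thm:avg} identifies the rate that a jammer needs in order to symmetrize the channel, and gives the average error capacity at every other rate. Theorem~\ref{thm:thr} gives the breakdown rate under maximum error. Theorem~\ref{thm:exact} gives the deterministic maximum error capacity for the left-invertible channels considered in \cite{anb}, and for positive channels with distinct rows when $\rho$ is small. For $\rho$ above the logarithm of the number of states, our results reduce to the theorems for unrestricted jammers in \cite{bbt,cn,kw,a80,ck}. All direct parts, and the converse of Theorem~\ref{thm:cr}, also hold without interleaving. The other converses use the interleaver.

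\medskip\noindent
{\bf Outline of the paper.} Section~\ref{sec:def} defines the model and the single-letter quantities. Section~\ref{sec:tools} states three lemmas on what a codebook of given rate can and cannot imitate. Section~\ref{sec:avg} treats CR-assisted coding and average error, and Section~\ref{sec:max} treats maximum error. The lemmas are proved in the appendix.

\section{Notation, Definitions and Channel Models}\label{sec:def}
All alphabets are finite, logarithms are natural, and $[n]:=\{1,\dots,n\}$. We write $\cP(\cX)$ for the distributions on $\cX$ and $\cC(\cX,\cY)$ for the channels from $\cX$ to $\cY$. Distances between distributions are in total variation, and $\|\cdot\|$ is the Euclidean norm. Bold letters denote words of length $n$. We put $\min\emptyset=\infty$ and $0\cdot\infty=0$.

An AVC is a channel $W\in\cC(\cX\times\cS,\cY)$ with entries $w(y|x,s)$ and rows $W_{x,s}$. We assume $|\cX|\ge2$. For $q\in\cP(\cS)$ let $W_{x,q}:=\sum_sq(s)W_{x,s}$ and
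\begin{align}
\ell(x,q):=I(q;W_{x,\bullet}).
\end{align}
This is the mutual information between a state of law $q$ and the output when the input is $x$. For words, $W_{\bx,\bs}:=\bigotimes_iW_{x_i,s_i}$, and $W_{\bx,\nu}$ is the mixture of these over $\nu\in\cP(\cS^n)$.

\begin{definition}[Rate-Restricted Jamming]
Let $\rho>0$. A $\rho$-codebook is a nonempty set $\cB\subset\cS^n$ with $|\cB|\le e^{n\rho}$. The jammer chooses a permutation $\pi$ of the $n$ positions and a word $\bs\in\pi\cB$. The receiver is told $\pi$. In the model without interleaving, $\pi$ is the identity.
\end{definition}

\begin{definition}[Codes]
A deterministic code for $\cB$ consists of words $\bx_1,\dots,\bx_M\in\cX^n$ and, for each $\pi$, disjoint decoding sets $\mathcal D_{\pi,m}\subset\cY^n$. Put $e(m,\pi,\bs):=1-W_{\bx_m,\bs}(\mathcal D_{\pi,m})$. The average and the maximum error are
\begin{align}
\max_{\pi,\,\bs\in\pi\cB}\frac1M\sum_me(m,\pi,\bs),\quad
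\max_{\pi,\,\bs\in\pi\cB}\max_me(m,\pi,\bs).
\end{align}
A privately randomized encoder draws the codeword from a distribution that depends on $m$. A CR-assisted code is a randomly chosen deterministic code. In both cases $e(m,\pi,\bs)$ is replaced by its expectation.
\end{definition}

\begin{definition}[Capacities]
A rate $R\ge0$ is achievable if, for every $\eps>0$ and all large $n$, every $\rho$-codebook admits a code with $M\ge e^{nR}$ and error at most $\eps$. The suprema of achievable rates are denoted by $C_{\rm r}(\rho)$ for CR-assisted codes under average error, by $\overline C_{\rm d}(\rho)$ and $C^{\max}_{\rm d}(\rho)$ for deterministic codes under average and maximum error, and by $C^{\max}_{\rm p}(\rho)$ for privately randomized encoders under maximum error.
\end{definition}

In the next definition $U$ is an auxiliary variable. The variable $Y$ is the output of $W$ for the input $(X,S)$, and is conditionally independent of all other variables given this input.

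\begin{definition}[Information Functions]
Let $P$ describe a time-sharing variable $T$, with probabilities $P(t)$, and an input $X$ with conditional laws $p_t$. Then
\begin{align}
F_\rho(P):=\min_{I(S;Y|X,T,U)\le\rho}I(X;Y|T,U),
\end{align}
where $X$ and $(U,S)$ are conditionally independent given $T$. We write $F_\rho(p)$ if $T$ is constant and $X\sim p$. Further,
\begin{align}
G_\rho(p):=\min_{I(S;X,Y|U)\le\rho}I(X;U,Y),
\end{align}
where the law of $(U,X,S)$ is arbitrary subject to $X\sim p$.
\end{definition}

The choice $U=S$ is feasible even for $\rho=0$. By Carath\'eodory's theorem, $3$ and $|\cX|+2$ values of $U$ suffice, respectively, so the minima exist. Absorbing a time-sharing variable into $U$ shows that $H(p)-G_\rho(p)=\max H(X|U,Y)$ is jointly concave in $(p,\rho)$. A concave function on a simplex is lower semicontinuous, so $G_\rho$ attains its maximum. Concavity also gives, for $0\le\delta\le\rho$,
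\begin{align}\label{eq:lip}
G_{\rho-\delta}(p)\le G_\rho(p)+(\delta/\rho)\log|\cX|.
\end{align}

The pairs $(I(S;Y|X,T,U),I(X;Y|T,U))$ form a compact convex set. Lagrange duality therefore yields
\begin{align}
F_\rho(P)&=\max_{\lambda\ge0}\Big[\sum_tP(t)f_\lambda(p_t)-\lambda\rho\Big],\label{eq:dual}\\
f_\lambda(p)&:=\min_q\Big[I(p;W_{\bullet,q})+\lambda\sum_xp(x)\ell(x,q)\Big].
\end{align}
Since $0\le f_\lambda\le\log|\cX|$, only $\lambda\le(\log|\cX|)/\rho$ matters. Hence $F$ is jointly continuous in $P$ and $\rho>0$.

\begin{definition}[Average Error Symmetrization Rate]
Two channels $\Lambda,\Lambda'\in\cC(\cX,\cS)$ form a symmetrizing pair if
\begin{align}\label{eq:pair}
W_{x,\Lambda_{x'}}=W_{x',\Lambda'_x}\quad\text{for all }x,x'\in\cX.
\end{align}
With the minimum taken over all symmetrizing pairs, put
\begin{align}
\kappa(p,\Lambda)&:=I(p;\Lambda)+\sum_{x,x'}p(x)p(x')\ell(x,\Lambda_{x'}),\\
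\sigma(p)&:=\min\tfrac12\big[\kappa(p,\Lambda)+\kappa(p,\Lambda')\big],
\end{align}
and let $\overline\rho:=\max_p\sigma(p)$.
\end{definition}

Averaging $\Lambda$ and $\Lambda'$ shows that a symmetrizing pair exists exactly when $W$ is symmetrizable in the sense of \cite{cn}. In that case $\sigma$ is continuous. Otherwise $\sigma\equiv\infty$.

\begin{definition}[Maximum Error Symmetrization Rate]
Let
\begin{align}
c(x,x')&:=\min_{W_{x,q}=W_{x',q'}}\tfrac12\big[\ell(x,q)+\ell(x',q')\big],\\
\rho_{\max}&:=\max_p\sum_{x,x'}p(x)p(x')c(x,x'),\\
V_\rho(p)&:=\min_{\E c(X,X')\le\rho}I(X;X'),
\end{align}
where both $X$ and $X'$ have law $p$.
\end{definition}

Note that $c(x,x')=0$ exactly when $W_{x,s}=W_{x',s'}$ for some $s,s'$.

\section{Testing and Simulation under a Rate Restriction}\label{sec:tools}
We draw codewords from one of two distributions $\mu$ on $\cX^n$. In the \emph{type ensemble} for $p$, $\mu$ is uniform on the words of type $p_n$, where $p_n\to p$. In the \emph{product ensemble} for $P$, $\mu=\bigotimes_ip_{t_i}$ for a fixed word $\mathbf t$ whose type tends to the law of $T$.

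The first lemma lets the receiver confine the input to a small set, whatever the structure of $\cB$.

\begin{lemma}[Lists]\label{lem:list}
Let $R'<G_\rho(p)$ in the type ensemble, or $R'<F_\rho(P)$ in the product ensemble, and let $\eps>0$. For all large $n$ and every $\rho$-codebook $\cB$ there are sets $L(\by)\subset\cX^n$ with $\mu(L(\by))\le e^{-nR'}$ for all $\by$, such that for all $\bs\in\cB$
\begin{align}\label{eq:miss}
W_{\bx,\bs}\{\by:\bx\notin L(\by)\}\le\eps.
\end{align}
In the type ensemble \eqref{eq:miss} holds for every $\bx$ of type $p_n$. In the product ensemble it holds on average over $\bx\sim\mu$.
\end{lemma}

The second lemma decides between two candidates. A \emph{duel} is a family of relations $\succ_\by$ on $\cX^n$ such that $\bx\succ_\by\bx'$ and $\bx'\succ_\by\bx$ never hold together. The property we need is
\begin{align}\label{eq:duel}
W_{\bx,\bs}\{\by:\bx\not\succ_\by\bx'\}\le e^{-n\gamma}.
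\end{align}

\begin{lemma}[Duels]\label{lem:duel}
In each of the following cases there is $\gamma>0$ such that, for all large $n$, every $\rho$-codebook $\cB$ has a duel with the stated property.
\begin{enumerate}
\item Let $\cE\subset\cP(\cX\times\cX)$ be closed and invariant under exchange of the two coordinates, and let $\E c>\rho$ for all its members. Then \eqref{eq:duel} holds for all $\bs\in\cB$ and all $(\bx,\bx')$ with joint type in $\cE$.
\item In the product ensemble, let all $p_t$ be strictly positive and $\sum_tP(t)\sigma(p_t)>\rho$. Then, for all $\bs\in\cB$ and all $\bx'\in\cX^n$, \eqref{eq:duel} holds on average over $\bx\sim\mu$.
\end{enumerate}
\end{lemma}

Given codewords and a permutation $\pi$, the \emph{list-and-duel decoder} uses the lists and the duel of the $\rho$-codebook $\pi\cB$. It outputs $m$ if $\bx_m\in L(\by)$ and $\bx_m\succ_\by\bx_{m'}$ for all $m'\ne m$ with $\bx_{m'}\in L(\by)$. At most one message qualifies. Decoders with these two stages go back to \cite{a80,ck,cn}. The point of the two lemmas is that suitable tests exist for an arbitrary set $\cB$.

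We use the following Chernoff bound, which follows from $e^z\le1+2z$ on $[0,1]$. If $\xi_1,\dots,\xi_M$ are i.i.d.\ in $[0,e^{-n\gamma}]$ and $M\E\xi_1\le\eps/4$, then
\begin{align}\label{eq:chern}
\Pr\Big\{\sum_m\xi_m>\eps\Big\}\le\exp(-\eps e^{n\gamma}/2).
\end{align}

The third lemma serves the converses. It provides one codebook, fixed before the sender's code, that imitates many memoryless strategies.

\begin{lemma}[Simulation]\label{lem:sim}
Let $\cU$ and $\cQ\subset\cP(\cS)$ be finite, $0<\delta<\rho$ and $\eps>0$. For all large $n$ there are a $\rho$-codebook $\cB$ and permutations $\pi_\bu$, $\bu\in\cU^n$, with the following property. For every $\bu$, every map $r:\cU\to\cQ$ and all $q_1,\dots,q_n\in\cQ$, there is a distribution $\nu$ on $\pi_\bu\cB$ such that $W_{\bx,\nu}$ is within $\eps$ of $\bigotimes_iW_{x_i,q_i}$ for every $\bx$ with
\begin{align}\label{eq:cost}
\frac1n\sum_i\big[D(q_i\|r(u_i))+\ell(x_i,q_i)\big]\le\rho-\delta.
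\end{align}
\end{lemma}

\section{Symmetrizability and Average Error Capacity}\label{sec:avg}
\begin{theorem}[CR-Assisted Capacity]\label{thm:cr}
For every AVC and every $\rho>0$, with or without interleaving,
\begin{align}
C_{\rm r}(\rho)=\max_pF_\rho(p).
\end{align}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:cr}]
\emph{Direct part.} Let $0\le R<R'<F_\rho(p)$. Use the CR to draw $M=\lceil e^{nR}\rceil$ independent codewords from $p^{\otimes n}$, and decode to the unique message whose codeword is in the list for $\pi\cB$. By Lemma~\ref{lem:list} the error is at most $\eps+Me^{-nR'}$.

\emph{Converse without interleaving.} Fix $0<\delta<\rho/4$, numbers $\eta,\eps>0$ and a finite $\eta$-net $\cN\subset\cP(\cX)$. For each $p\in\cN$ take a minimizer for $F_{\rho-3\delta}(p)$. It consists of a law $\alpha_p$ on $\cU=\{1,2,3\}$ and state laws $q_{p,u}$.

Draw words $\bu_{p,j}$, $j\in[n^2]$, independently from $\alpha_p^{\otimes n}$. For large $n$, Hoeffding's inequality and a union bound over $\bx$ give a realization with the following property. For every $\bx$, the distance between the joint type of $(\bx,\bu_{p,j})$ and the product of the type of $\bx$ with $\alpha_p$ is at most $\eta$ on average over $j$. Apply Lemma~\ref{lem:sim} to the laws $q_{p,u}$, with $\rho-\delta$ in place of $\rho$. The union of the sets $\pi_{\bu_{p,j}}\cB$ is a $\rho$-codebook.

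Take a CR-assisted code for this union with $M\ge e^{nR}$ and error at most $\eps$, and send a uniform message. For some $p\in\cN$, the type of the transmitted word is within $\eta$ of $p$ with probability at least $1/|\cN|$. Condition on this event. The error is then at most $|\cN|\eps$, and the entropy of the message given the CR is at least $\log M-\log|\cN|$.

The jammer draws $j$ uniformly, puts $\bu=\bu_{p,j}$, and simulates $q_i=r(u_i)=q_{p,u_i}$. By Markov's inequality, the left side of \eqref{eq:cost} exceeds $\rho-2\delta$ with probability at most $2\eta\delta^{-1}\log|\cS|$. On the ideal channel $\bigotimes_iW_{\bullet,q_i}$ the error is therefore at most
\[
\eps':=(|\cN|+1)\eps+2\eta\delta^{-1}\log|\cS|.
\]
Reveal $j$ to the receiver and let $\tau$ be a uniform position. Fano's inequality gives
\[
(1-\eps')\log M\le nI(X_\tau;Y_\tau|U_\tau)+\log(2|\cN|).
\]
The law of $(X_\tau,U_\tau)$ is within $2\eta$ of $p\otimes\alpha_p$. Letting $n\to\infty$, and then $\eps$, $\eta$ and $\delta$ tend to zero in this order, gives $R\le\max_pF_\rho(p)$.
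\end{proof}

Without CR the jammer can also try to impersonate the sender. In $\kappa(p,\Lambda)$, the term $I(p;\Lambda)$ pays for having state words that match every possible codeword, and the second term pays for the randomness of $\Lambda$. The next theorem shows that no codebook achieves this at a lower rate.

\begin{theorem}[Unassisted Capacity]\label{thm:avg}
For every AVC, $\overline C_{\rm d}(\rho)=C^{\max}_{\rm p}(\rho)=0$ if $\rho>\overline\rho$. If $0<\rho<\overline\rho$, then
\begin{align}\label{eq:avg}
\overline C_{\rm d}(\rho)=C^{\max}_{\rm p}(\rho)=\max_{P:\,\sum_tP(t)\sigma(p_t)\ge\rho}F_\rho(P)>0,
\end{align}
and two values of $T$ suffice.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
\emph{The formula.} Fix a maximizing $\lambda$ in \eqref{eq:dual}. By the Fenchel--Carath\'eodory theorem, a binary $T$ preserves the averages of $f_\lambda$ and $\sigma$. So two values suffice, and the maximum exists by compactness.

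If $\rho<\overline\rho$, some strictly positive $p$ has $\sigma(p)>\rho$. Suppose $F_\rho(p)=0$, and let $q_u$ be the state laws of a minimizer. Then $W_{x,q_u}$ does not depend on $x$, so $\Lambda_x=\Lambda'_x=q_u$ is a symmetrizing pair. Averaging over $u$ gives $\sigma(p)\le I(S;Y|X,U)\le\rho$, a contradiction. Thus the maximum is positive.

\emph{Direct part.} Let $\rho<\overline\rho$. We may mix into $P$ a small amount of a maximizer of $\sigma$ and then perturb the $p_t$. By continuity it therefore suffices to treat $P$ as in Lemma~\ref{lem:duel}(2). Let $0<R<R'<F_\rho(P)$. Draw $M=\lceil e^{nR}\rceil$ independent words $\bX_m\sim\mu$ and use the list-and-duel decoder. For fixed $\pi$ and $\bs\in\pi\cB$ put
\begin{align}\label{eq:xi}
\xi(\bx,\bx'):=W_{\bx,\bs}\{\by:\bx'\in L(\by),\ \bx\not\succ_\by\bx'\}.
\end{align}
Then $e(m,\pi,\bs)\le a_m+b_m+b'_m$. Here $a_m$ is the left side of \eqref{eq:miss} for $\bX_m$,
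\[
b_m:=\min\Big\{1,\sum_{m'<m}\xi(\bX_m,\bX_{m'})\Big\},
\]
and $b'_m$ is the same expression with $m'>m$.

Let $\bar\xi(\bx')$ be the $\mu$-average of $\xi(\cdot,\bx')$. It is at most $e^{-n\gamma}$ by Lemma~\ref{lem:duel}, and its $\mu$-average is at most $e^{-nR'}$ by Lemma~\ref{lem:list}. By \eqref{eq:chern}, $\sum_m\bar\xi(\bX_m)\le\eps$ except with doubly exponentially small probability. This sum bounds $\E[b_m|\bX_1,\dots,\bX_{m-1}]$ for every $m$. By Azuma's inequality, the average of the $b_m$ exceeds the average of these conditional expectations by more than $\eps$ with probability at most $e^{-M\eps^2/2}$.

The $b'_m$ are treated in the same way in reverse order, and the $a_m$ by Hoeffding's inequality. So the average error at $(\pi,\bs)$ is at most $6\eps$, except with doubly exponentially small probability. A union bound over the at most $n!\,|\cS|^n$ pairs $(\pi,\bs)$ gives $\overline C_{\rm d}(\rho)\ge R$.

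Now split the messages of such a code at random into groups of size $n^2$, discarding the remainder. By Hoeffding's inequality for sampling without replacement and a union bound, some splitting gives every group a mean error of at most $7\eps$ at every $(\pi,\bs)$. Use the groups as messages and send a uniformly chosen member. This gives $C^{\max}_{\rm p}(\rho)\ge R$.

\emph{Converse.} It suffices to treat privately randomized encoders under average error. Let $R>0$ be achievable, and fix $0<\delta<\rho/5$ and $\eta,\eps>0$.

\emph{Step 1: the codebook.} For strictly positive $r\in\cP(\cS)$ put
\[
k_{\Lambda,r}(x,x'):=D(\Lambda_{x'}\|r)+\ell(x,\Lambda_{x'}).
\]
The infimum over $r$ of its $p\otimes p$-mean is $\kappa(p,\Lambda)$. If $W$ is symmetrizable, compactness gives a finite set $\cU_1$ of quadruples $(\Lambda,r,\Lambda',r')$ satisfying \eqref{eq:pair} with this property: for each $p$, some quadruple makes the $p\otimes p$-mean of $(k_{\Lambda,r}+k_{\Lambda',r'})/2$ smaller than $\sigma(p)+\delta$. We close $\cU_1$ under exchange of $(\Lambda,r)$ and $(\Lambda',r')$. If $W$ is not symmetrizable, let $\cU_1=\emptyset$.

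Let $\cU_2\subset\cP(\cS)$ be a finite net such that rounding $q$ to it changes every $\ell(x,q)$ and $I(p;W_{\bullet,q})$ by at most $\delta/2$. Let $K$ bound $\ell$ and all the functions $k$ that occur. Take $\cB$ from Lemma~\ref{lem:sim}, with $\cU=\cU_1\cup\cU_2$ and with $\cQ$ containing all state laws just introduced. Consider a code for $\cB$ with $M\ge e^{nR}$ and average error at most $\eps$.

\emph{Step 2: a concentrated subcode.} This is a form of wringing, cf.\ \cite{a82}. Represent $\bx$ by the unit vector $v(\bx):=n^{-1/2}(\mathbf 1\{x_i=x\})_{i,x}$. Let $(m,\bX)$ be a uniform message and its codeword. For an event $\cA$ concerning this pair, put $v_\cA:=\E[v(\bX)|\cA]$. Choose $\cA$ to maximize $\|v_\cA\|^2+\eta\log\Pr(\cA)$. Comparison with the sure event gives $\Pr(\cA)\ge e^{-1/\eta}$.

If $\cA$ splits into $\cA_1,\cA_2$ with conditional probabilities $\theta_1,\theta_2$, maximality gives $\|v_{\cA_j}\|^2\le\|v_\cA\|^2-\eta\log\theta_j$. Averaging yields
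\[
\sum_j\theta_j\|v_{\cA_j}-v_\cA\|^2\le\eta.
\]
From now on condition on $\cA$. A statistic $\frac1n\sum_ig_i(X_i)$ with $|g_i|\le K$ is the inner product of $v(\bX)$ with a vector of squared norm at most $|\cX|K^2$. Let $\cA_1$ be the event that it exceeds its mean by more than $\delta$. The Cauchy--Schwarz inequality gives
\begin{align}\label{eq:conc}
\Pr(\cA_1|\cA)\le\beta:=\eta|\cX|K^2/\delta^2.
\end{align}
After conditioning, the error is at most $e^{1/\eta}\eps$, and no message has probability above $e^{1/\eta}/M$. Let $p_i$ be the conditional law of $X_i$.

\emph{Step 3: impersonation.} We claim that, for small $\eta$, then small $\eps$ and large $n$,
\begin{align}\label{eq:claim}
\frac1n\sum_i\sigma(p_i)\ge\rho-5\delta.
\end{align}
Suppose not, and choose $u_i=(\Lambda_i,r_i,\Lambda'_i,r'_i)\in\cU_1$ for $p_i$ as in Step 1. Let $(m',\bX')$ be an independent copy of $(m,\bX)$, and consider the two costs
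\[
\frac1n\sum_ik_{\Lambda_i,r_i}(X_i,X'_i),\qquad
\frac1n\sum_ik_{\Lambda'_i,r'_i}(X'_i,X_i).
\]
The average of their means is below $\rho-4\delta$. By exchanging the halves of the $u_i$ greedily, one position after another, we make the two means differ by at most $K/n$. Both are then at most $\rho-3\delta$. Apply \eqref{eq:conc} to each argument in turn. With probability at least $1-4\beta$, both costs are at most $\rho-\delta$.

Lemma~\ref{lem:sim} gives a strategy $\nu_{\bX'}$ for $q_i=(\Lambda_i)_{X'_i}$ and a strategy $\nu'_{\bX}$ for $q_i=(\Lambda'_i)_{X_i}$. Both are supported on $\pi_\bu\cB$, so they face the same decoder. When both costs are at most $\rho-\delta$, \eqref{eq:pair} shows that $W_{\bX,\nu_{\bX'}}$ and $W_{\bX',\nu'_\bX}$ are within $2\eps$. If also $m\ne m'$, the two error probabilities add up to at least $1-2\eps$. Each strategy is independent of the pair it attacks. Taking expectations gives
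\[
2e^{1/\eta}\eps\ge(1-2\eps)\big(1-4\beta-e^{1/\eta}/M\big),
\]
which is false for our choice of parameters. This proves \eqref{eq:claim}.

\emph{Step 4: noise.} Let $P$ have $T$ uniform on $[n]$ and conditional laws $p_i$. Take a minimizer for $F_{\rho-3\delta}(P)$. Draw its state laws independently for the $n$ positions and round them to $\cU_2$. By Chebyshev's inequality, some outcome $q_1,\dots,q_n$ satisfies
\begin{align*}
\frac1n\sum_{i,x}p_i(x)\ell(x,q_i)&\le\rho-2\delta,\\
\frac1n\sum_iI(p_i;W_{\bullet,q_i})&\le F_{\rho-3\delta}(P)+\delta.
\end{align*}
Use Lemma~\ref{lem:sim} with $u_i=r(u_i)=q_i$. By \eqref{eq:conc}, the error on $\bigotimes_iW_{\bullet,q_i}$ is at most $\eps':=e^{1/\eta}\eps+\eps+\beta$. Fano's inequality gives
\[
(1-\eps')\log M\le n\big(F_{\rho-3\delta}(P)+\delta\big)+1/\eta+\log2.
\]
Let $n\to\infty$, $\eps\to0$ and $\eta\to0$. With \eqref{eq:claim}, $R-\delta$ is at most the maximum of $F_{\rho-3\delta}(P)$ over $P$ with binary $T$ and $\sum_tP(t)\sigma(p_t)\ge\rho-5\delta$. In particular such a $P$ exists. Letting $\delta\to0$, compactness and continuity give $\rho\le\overline\rho$ and the upper bound in \eqref{eq:avg}.
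\end{proof}

\begin{remark}\label{rem:plain}
If a maximizer of $F_\rho(p)$ satisfies $\sigma(p)>\rho$, then $\overline C_{\rm d}(\rho)=C_{\rm r}(\rho)$. By Theorem~\ref{thm:cr}, this is then also the average error capacity without interleaving. This covers all non-symmetrizable AVCs.
\end{remark}

\begin{remark}
Consider the symmetrizable adder AVC $Y=X+S$ with $\cX=\cS=\{0,1\}$. Its only symmetrizing pair is $\Lambda=\Lambda'=Id$, so $\sigma(p)=H(p)$. The function $f_\lambda$ is concave and symmetric, so the uniform input is optimal. For this input, $I(S;Y|X,U)=H(S|U)$ and $I(X;Y|U)=\log2-H(S|U)/2$. Hence, with or without interleaving,
\[
\overline C_{\rm d}(\rho)=\log2-\rho/2\qquad(0<\rho<\log2).
\]
Any positive redundancy in the interfering code thus raises the capacity from zero to more than half a bit. A uniformly random interfering code would allow the larger rate $\min\{\log2,\frac32\log2-\rho\}$, cf.\ \cite{bek}, and so is not the worst case.
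\end{remark}

\section{Invertibility and Maximum Error Capacity}\label{sec:max}
Under maximum error with a deterministic encoder, the jammer in effect knows the codeword. Accordingly $G$ replaces $F$.

\begin{theorem}[Bounds on the Maximum Error Capacity]\label{thm:max}
For every AVC and every $\rho>0$,
\begin{align}
\sup_p\min\{G_\rho(p),V_\rho(p)\}\le C^{\max}_{\rm d}(\rho)\le\max_pG_\rho(p).
\end{align}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
\emph{Direct part.} Let $0<R<R'<\min\{G_\rho(p),V_\rho(p)\}$. Let $\cE$ consist of the laws with $I(X;X')\le R'$ whose marginals have distance at most $\beta$ from $p$. The condition $\E c\le\rho$ defines a closed set. By compactness, $\cE$ therefore satisfies the hypothesis of Lemma~\ref{lem:duel}(1) for small $\beta>0$.

Draw $M=\lceil e^{nR}\rceil$ independent words from the type ensemble. Two of them have joint type outside $\cE$ with probability at most $e^{-nR'+o(n)}$. Delete all words that occur in such a pair. With probability tending to one, at least half of the words remain. Use the list-and-duel decoder on these.

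Fix $\pi$, $\bs\in\pi\cB$ and any $\bx$ of type $p_n$. Let $\xi_m$ be $\xi(\bx,\bX_m)$ from \eqref{eq:xi} if $(\bx,\bX_m)$ has joint type in $\cE$, and zero otherwise. These variables are i.i.d., are at most $e^{-n\gamma}$, and have mean at most $e^{-nR'}$. By \eqref{eq:chern} and a union bound, with probability tending to one, $\sum_m\xi_m\le\eps$ for all $(\pi,\bs,\bx)$ at once. Apply this to each remaining codeword $\bx$ and add \eqref{eq:miss}. The maximum error is at most $2\eps$.

\emph{Converse.} Fix $0<\delta<\rho/2$ and $\eps>0$. For each $p$ take a minimizer for $G_{\rho-2\delta}(p)$ in which all values of $U$ have positive probability. Let $\alpha(\cdot|x)$ be the law of $U$ given $X=x$. Let $r(u)$ and $q_{u,x}$ be the laws of $S$ given $U=u$ and given $(U,X)=(u,x)$. Where these are undefined, let $\alpha(\cdot|x)$ be the law of $U$ and put $q_{u,x}=r(u)$. The function
\[
(u,x)\mapsto D(q_{u,x}\|r(u))+\ell(x,q_{u,x})
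\]
is finite, and its mean is $I(S;X,Y|U)\le\rho-2\delta$.

Keep $\alpha$, $q$ and $r$, and vary the input law in a small open neighborhood of $p$. The mean stays below $\rho-3\delta/2$, and $I(X;U,Y)$ stays below $G_{\rho-2\delta}(p)+\delta$. Finitely many of these neighborhoods cover $\cP(\cX)$. Take $\cB$ from Lemma~\ref{lem:sim} for all the state laws that belong to them.

A code for $\cB$ with maximum error at most $\eps$ has $Me^{-o(n)}$ codewords of one type $p'$. Take the data of a neighborhood that contains $p'$. Let $(U,X)$ follow a joint type with marginal $p'$ that is within $O(1/n)$ of $p'(x)\alpha(u|x)$. A uniformly random $\bu$ of the corresponding type has this joint type with a given word of type $p'$ with probability $e^{-nI(X;U)+o(n)}$. So some $\bu$ has it with
\[
M'\ge Me^{-nI(X;U)-o(n)}
\]
codewords. Each of them satisfies \eqref{eq:cost} with $q_i=q_{u_i,x_i}$. The decoder for $\pi_\bu$ thus has error at most $2\eps$ for this subcode on the memoryless channel $(u,x)\mapsto W_{x,q_{u,x}}$. Fano's inequality gives
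\[
(1-2\eps)\log M'\le nI(X;Y|U)+\log2.
\]
Combine the two inequalities and let $n\to\infty$ and $\eps\to0$. This gives $C^{\max}_{\rm d}(\rho)\le\max_pG_{\rho-2\delta}(p)+\delta$. By \eqref{eq:lip} we may let $\delta\to0$.
\end{proof}

\begin{theorem}[Breakdown under Maximum Error]\label{thm:thr}
For every AVC, $C^{\max}_{\rm d}(\rho)>0$ if $0<\rho<\rho_{\max}$, and $C^{\max}_{\rm d}(\rho)=0$ if $\rho>\rho_{\max}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:thr}]
Let $\sum_{x,x'}p(x)p(x')c(x,x')>\rho$. Then $V_\rho(p)>0$. Suppose $G_\rho(p)=0$. For a minimizer, $X$ is independent of $(U,Y)$. So for each $u$, the law $W_{x,q_{u,x}}$ is the same for all $x$ with $p(x)>0$. The definition of $c$ gives
\[
\sum_{x,x'}p(x)p(x')c(x,x')\le I(S;Y|X,U)\le\rho,
\]
a contradiction. Theorem~\ref{thm:max} now proves the first claim.

Let $\rho>\rho_{\max}$, so that $c$ is finite. Choose state laws $q_{xx'}$ with $W_{x,q_{xx'}}=W_{x',q_{x'x}}$ that attain $c(x,x')$. Put $a(x,x'):=\ell(x,q_{xx'})$, so that $a(x,x')+a(x',x)=2c(x,x')$. We need two codewords for which \emph{both} directed costs are small. We find them by a Ramsey argument of the kind used in \cite{wbbj}.

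Let $v_m:=v(\bx_m)$ as in the proof of Theorem~\ref{thm:avg}. Let $A$ be the bilinear form with $n$ diagonal blocks equal to $a$, so that
\[
A(v_m,v_{m'})=\frac1n\sum_ia(x_{m,i},x_{m',i}).
\]
Its norm $K$ does not depend on $n$. Every average $\bar v$ of vectors $v_m$ satisfies $A(\bar v,\bar v)\le\rho_{\max}$.

Color each pair $m<m'$ by the numbers $\langle v_m,v_{m'}\rangle$, $A(v_m,v_{m'})$ and $A(v_{m'},v_m)$, rounded down to multiples of $\eta$. If $M$ exceeds a constant that depends only on $W$, $\eta$ and $k$, Ramsey's theorem gives $2k$ messages all of whose pairs have the same color. Let $\bar v$ and $\bar v'$ be the averages over the first $k$ and the last $k$ of them. Expanding the square gives $\|\bar v-\bar v'\|^2\le2/k+2\eta$. Hence $A(\bar v,\bar v')$ and $A(\bar v',\bar v)$ are at most $\rho_{\max}+K\sqrt{2/k+2\eta}$. The two directed costs of any pair among the $2k$ messages exceed this bound by at most $\eta$.

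With $\delta:=(\rho-\rho_{\max})/2$, small $\eta$ and large $k$, we obtain two messages whose codewords $\bx,\bx'$ have both directed costs at most $\rho-\delta$. Let $\cB$ be the codebook of Lemma~\ref{lem:sim} for $\cU=\cX\times\cX$ and the laws $q_{xx'}$; it does not depend on the code. Put $u_i=(x_i,x'_i)$. Simulate $q_i=r(u_i)=q_{x_ix'_i}$ against $\bx$, and $q_i=r(u_i)=q_{x'_ix_i}$ against $\bx'$. Both strategies use $\pi_\bu$, and their output laws are within $2\eps$. The maximum error is therefore at least $1/2-\eps$.
\end{proof}

\begin{theorem}[Maximum Error Capacity]\label{thm:exact}
The equality
\begin{align}
C^{\max}_{\rm d}(\rho)=\max_p\ \min_{I(S;X,Y|U)\le\rho}I(X;U,Y)
\end{align}
holds in each of the following cases.
\begin{enumerate}
\item $\rho>0$ is arbitrary, and the sets $\{W_{x,q}:q\in\cP(\cS)\}$, $x\in\cX$, are pairwise disjoint. This includes every left-invertible $W$, that is, every $W$ with linearly independent rows $W_{x,s}$.
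\item All entries of $W$ are positive, $W_{x,s}\ne W_{x',s'}$ whenever $x\ne x'$, and $0<\rho\le\rho_0$ for a suitable $\rho_0=\rho_0(W)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
In the first case $c(x,x')=\infty$ for $x\ne x'$. Hence $V_\rho(p)=H(p)\ge G_\rho(p)$, and the bounds of Theorem~\ref{thm:max} agree.

In the second case $c(x,x')\ge c_0$ for some $c_0>0$ and all $x\ne x'$. Thus $\rho_{\max}>0$. By Theorems~\ref{thm:max} and~\ref{thm:thr} and monotonicity in $\rho$, there is $g>0$ with $\max_pG_\rho(p)\ge g$ for all small $\rho$. Let $p$ be a maximizer and $\beta$ the smallest entry of $W$. For a constant state $s$, the channel $W_{\bullet,s}$ is a degraded version of the erasure channel with erasure probability $\beta$. Hence
\[
G_\rho(p)\le(1-\beta)H(p)\le H(p)-\beta g.
\]
On the other hand, $\E c\le\rho$ implies $\Pr\{X\ne X'\}\le\rho/c_0$. By Fano's inequality, $V_\rho(p)\ge H(p)-\beta g$ for all small $\rho$, uniformly in $p$. Again the bounds agree.
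\end{proof}

\begin{remark}
We have $\rho_{\max}>0$ exactly when some two inputs share no row. So the distinct rows assumed in \cite{anb} protect against every interfering code of small rate. For example, let all alphabets be $\{0,1\}$ and $w(1|x,s)=(x+2s)/3$. With $h$ the binary entropy, a common output probability $z\in[\frac13,\frac23]$ costs $h(z)-\frac34h(\frac13)$. Thus $\rho_{\max}=\frac18h(\frac13)$, about $0.115$ bit.
\end{remark}

\begin{remark}
For large $n$, the $J$-block-restricted state sequences form a $\rho$-codebook for every $\rho>(\log|\cS|)/J$. Theorem~\ref{thm:max} therefore gives a lower bound on the capacity of \cite{anb} that does not decay as $J$ grows. For this particular codebook the bound need not be tight.
\end{remark}

\begin{remark}
In both deterministic constructions, the permutations enter only through a union bound over events of doubly exponentially small probability. They can be replaced by any catalog of $\exp(e^{o(n)})$ many $\rho$-codebooks, provided that the receiver is told which one is in use. One encoder thus serves all interfering codes of rate $\rho$ whose descriptions have a given polynomial length.
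\end{remark}

\section{Conclusion}
A bound on the rate of an interferer is enough to obtain single-letter guarantees, with no assumption on the structure of its code. We determined the CR-assisted capacity, both breakdown rates, and the average error capacity for $\rho\ne\overline\rho$. We determined the deterministic maximum error capacity under the hypotheses of Theorem~\ref{thm:exact}.

Three questions are not settled here. The first is the behavior exactly at the critical rates. The second is the value of $C^{\max}_{\rm d}(\rho)$ for all channels, which contains the zero-error problem. The third is the value of the unassisted capacities without interleaving, beyond the case in Remark~\ref{rem:plain}.

\appendix
Lemmas~\ref{lem:list} and~\ref{lem:duel} are proved by contradiction. If no good test exists, the minimax theorem gives a successful mixed strategy of the jammer. We condition on its success and reduce it to a single letter. This uses a change of measure in the manner of \cite{tw}, and takes the past observations as the auxiliary variable, as in \cite{ww}.

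\begin{lemma}[Reduction to One Letter]\label{lem:one}
Let $N$ be a channel with input $(A,S)$ and output $O$, and write $Z=(A,O)$. Let $Q_n$ be laws of $(\bS,\bZ)$ under which $\bS$ takes at most $e^{n\rho}$ values and $\mathbf O$ is the output of $N^{\otimes n}$ for $(\mathbf A,\bS)$. Let $\tilde Q_n$ be laws with $\tilde Q_n\le e^{o(n)}Q_n$ pointwise. Draw $(\bS,\bZ)$ from $\tilde Q_n$, let $\tau$ be independent and uniform on $[n]$, and put $U:=(\tau,Z_1,\dots,Z_{\tau-1})$. Then $I(S_\tau;Z_\tau|U)\le\rho$, and the conditional divergence
\[
\Delta_n:=-\E\log N(O_\tau|A_\tau,S_\tau)-H(O_\tau|A_\tau,S_\tau,U)
\]
tends to zero.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
By the chain rule,
\[
\sum_iI(S_i;Z_i|Z^{i-1})\le I(\bS;\bZ)\le H(\bS)\le n\rho.
\]
Also $H(\mathbf O|\mathbf A,\bS)\le\sum_iH(O_i|A_i,S_i,Z^{i-1})$. Hence
\begin{align*}
0\le n\Delta_n&\le-\E\log N^{\otimes n}(\mathbf O|\mathbf A,\bS)-H(\mathbf O|\mathbf A,\bS)\\
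&\le D(\tilde Q_n\|Q_n)=o(n).\qedhere
\end{align*}
\end{proof}

We apply Lemma~\ref{lem:one} along subsequences, as follows. The conditional law, given $U$, of the letters at position $\tau$ is a random point of a fixed simplex. Along a further subsequence its distribution converges weakly. We call the limiting random point the \emph{limit law}. By Pinsker's inequality, it almost surely obeys the channel $N$ exactly. Entropies conditioned on $U$ are expectations of continuous functions of the random point, so they converge. Letters of fixed words are functions of $\tau$, so they are constant under each realization of the limit law. Finally, by Carath\'eodory's theorem, finitely many of these expectations can be reproduced by an auxiliary variable with finitely many values.

\begin{proof}[Proof of Lemma~\ref{lem:list}]
Choose $R''$ strictly between $R'$ and $G_\rho(p)$, or $F_\rho(P)$, respectively. Consider functions $\phi(\bx,\by)\in[0,1]$ with
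\[
\sum_\bx\mu(\bx)\phi(\bx,\by)\le e^{-nR''}\quad\text{for all }\by.
\]
It suffices to find one with $\E[1-\phi]\le\eps/2$ in all the cases listed in the lemma. We then take $L(\by):=\{\bx:\phi(\bx,\by)\ge1/2\}$.

By the minimax theorem, $\phi$ may depend on a mixture of these cases. Such a mixture is a law $Q$ of $(\bS,\bX,\bY)$ with $\bS\in\cB$ and $\bY\sim W_{\bX,\bS}$. In the type ensemble $\bX$ has type $p_n$. In the product ensemble $\bX\sim\mu$ is independent of $\bS$. The indicator of
\[
Q(\bx|\by)\ge e^{nR''}\mu(\bx)
\]
is an admissible $\phi$.

Suppose that for infinitely many $n$ there are $\cB$ and $Q$ under which this inequality fails with probability above $\eps/2$. Let $\tilde Q\le2Q/\eps$ be $Q$ conditioned on failure. The conditional divergence between $\tilde Q(\bx|\by)$ and $Q(\bx|\by)$ is at most $\log(2/\eps)$. Hence, under $\tilde Q$,
\[
H(\bX|\bY)\ge-\E\log\mu(\bX)-nR''-\log(2/\eps).
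\]
The first term on the right is $nH_0+o(n)$. Here $H_0=H(p)$ in the type ensemble. In the product ensemble $H_0=\sum_tP(t)H(p_t)$, by the law of large numbers in mean and $\tilde Q\le2Q/\eps$.

Apply Lemma~\ref{lem:one}. In the type ensemble take $A=X$, $O=Y$ and $N=W$. In the product ensemble take $A=T$, $O=(X,Y)$ and $N(x,y|t,s)=p_t(x)w(y|x,s)$. In both cases the chain rule gives
\[
H(X_\tau|Y_\tau,U)\ge\tfrac1nH(\bX|\bY)\ge H_0-R''-o(1).
\]
Pass to the limit law. In the type ensemble we obtain variables with $X\sim p$, $I(S;X,Y|U)\le\rho$ and $I(X;U,Y)\le R''$. In the product ensemble, $X\sim p_T$ is conditionally independent of $(U,S)$ given $T$, and we obtain $I(S;Y|X,T,U)\le\rho$ and $I(X;Y|T,U)\le R''$. Either conclusion contradicts the choice of $R''$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:duel}]
For laws $Q$ of $(\bS,\bZ)$ and $Q'$ of $(\bS',\bZ)$, define the overlap
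\[
\omega:=\sum_{\mathbf z}\min\{Q(\mathbf z),Q'(\mathbf z)\}.
\]
If $\omega>0$, we can form the joint law
\begin{align}\label{eq:glue}
\omega^{-1}\min\{Q(\mathbf z),Q'(\mathbf z)\}\,Q(\bs|\mathbf z)\,Q'(\bs'|\mathbf z).
\end{align}
Its marginals on $(\bS,\bZ)$ and $(\bS',\bZ)$ are at most $Q/\omega$ and $Q'/\omega$. When $\omega=e^{-o(n)}$, we will apply Lemma~\ref{lem:one} to both marginals, with the same $U$. The joint limit law of $(S,S',Z)$ then satisfies
\begin{align}\label{eq:both}
\E\,\tfrac12\big[I(S;Z)+I(S';Z)\big]\le\rho,
\end{align}
where the expectation is over its realizations.

\emph{Case 1.} Fix $(\bx,\bx')$ with joint type in $\cE$, and let $Z=(X,X',Y)$ with these fixed words. Under $Q$, let $\bS\sim\nu$ and $\bY\sim W_{\bx,\bS}$. Under $Q'$, let $\bS'\sim\nu'$ and $\bY\sim W_{\bx',\bS'}$. Let $\omega^*$ be the largest overlap over $\nu,\nu'\in\cP(\cB)$. By the minimax theorem, some $\psi:\cY^n\to[0,1]$ satisfies
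\[
W_{\bx,\bs}(\psi)+W_{\bx',\bs'}(1-\psi)\le\omega^*\quad\text{for all }\bs,\bs'\in\cB.
\]
Let $\bx$ win if $\psi<1/2$, and let $\bx'$ win if $\psi>1/2$. Doing this once for each unordered pair gives a duel with failure probability at most $2\omega^*$.

If no $\gamma$ works, then $\omega^*=e^{-o(n)}$ along some sequence of lengths, codebooks and pairs. Apply \eqref{eq:glue} with $A=(X,X')$ and $O=Y$. Under a realization of the limit law, $(X,X')$ is a constant $(x,x')$. The law of $Y$ equals both $W_{x,q}$ and $W_{x',q'}$, where $q,q'$ are the laws of $S,S'$. So the quantity averaged in \eqref{eq:both} is at least $c(x,x')$. The limit of the joint types therefore has $\E c\le\rho$. But it lies in $\cE$, a contradiction.

\emph{Case 2.} Let $Z=(T,X,X',Y)$, with the fixed word $\mathbf t$. Under $Q$, draw $(\bX',\bS)$ from any law on $\cX^n\times\cB$, draw $\bX\sim\mu$ independently, and let $\bY\sim W_{\bX,\bS}$. Obtain $Q'$ by exchanging $\bX$ and $\bX'$. Consider functions $\psi$ with values in $[0,1]$ and
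\[
\psi(\bx,\bx',\by)+\psi(\bx',\bx,\by)=1.
\]
The minimum of $\E_Q\psi$ over these functions is $\omega/2$. Let $\omega^*$ be the largest overlap. By the minimax theorem, one $\psi$ has $\E_Q\psi\le\omega^*/2$ for all $Q$. Put $\bx\succ_\by\bx'$ if $\psi(\bx,\bx',\by)<1/2$. This is a duel whose average failure probability is at most $\omega^*$ for every $(\bx',\bs)$.

If no $\gamma$ works, then $\omega^*=e^{-o(n)}$ along some sequence. Apply \eqref{eq:glue}, with $A=(T,X')$ and $O=(X,Y)$ for $Q$, and with $A=(T,X)$ and $O=(X',Y)$ for $Q'$. Under a realization of the limit law, $T$ is a constant $t$, and the following hold:
\begin{itemize}
\item $X\sim p_t$ is independent of $(X',S)$, and $Y$ has law $W_{X,S}$ given $(X,X',S)$;
\item $X'\sim p_t$ is independent of $(X,S')$, and $Y$ has law $W_{X',S'}$ given $(X,X',S')$.
\end{itemize}
Let $\Lambda$ be the law of $S$ given $X'$, and $\Lambda'$ the law of $S'$ given $X$. Since $p_t$ is strictly positive, computing the law of $Y$ given $(X,X')$ in both ways gives \eqref{eq:pair}. Moreover,
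\[
I(S;Z)=I(S;X')+I(S;Y|X,X')=\kappa(p_t,\Lambda),
\]
and likewise $I(S';Z)=\kappa(p_t,\Lambda')$. Now \eqref{eq:both} gives $\sum_tP(t)\sigma(p_t)\le\rho$, a contradiction.
\end{proof}

The last proof combines soft covering with a likelihood encoder \cite{hv,cuff} and the sampling of $n^2$ independent copies from \cite{a78}.

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Choose one representative $\bu$ of each type. For each representative and each map $r$, draw $n^2$ independent batches of $B:=\lceil e^{n(\rho-\delta/3)}\rceil$ independent words from $\mathbf r:=\bigotimes_ir(u_i)$. Let $\cB$ be the set of all words drawn. The number of batches is polynomial in $n$, so $\cB$ is a $\rho$-codebook for large $n$. For a general $\bu$, let $\pi_\bu$ carry the representative of its type to $\bu$. It then suffices to treat the representatives.

Fix $\bu$, $r$ and $\mathbf q:=\bigotimes_iq_i$. We may assume $\mathbf q\ll\mathbf r$, because otherwise no $\bx$ satisfies \eqref{eq:cost}. On a batch $\bS_1,\dots,\bS_B$, use the distribution proportional to $\mathbf q(\bS_j)/\mathbf r(\bS_j)$, or any distribution if all these weights vanish. Let $\nu$ be the average of these distributions over the $n^2$ batches. It does not depend on $\bx$.

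Let $\bx$ satisfy \eqref{eq:cost}, and put $\Pi:=\bigotimes_iW_{x_i,q_i}$. For one batch, the measure
\[
\hat\Pi(\by):=\frac1B\sum_j\frac{\mathbf q(\bS_j)}{\mathbf r(\bS_j)}W_{\bx,\bS_j}(\by)
\]
has expectation $\Pi$. Split its terms according to whether
\[
\imath(\bs,\by):=\log\frac{\mathbf q(\bs)W_{\bx,\bs}(\by)}{\mathbf r(\bs)\Pi(\by)}
\]
exceeds $\theta:=n(\rho-2\delta/3)$. Under $\mathbf q(\bs)W_{\bx,\bs}(\by)$, the variable $\imath$ is a sum of independent terms, which are uniformly bounded because $\cQ$ is finite. Its mean is $n$ times the left side of \eqref{eq:cost}. So $\Pr\{\imath>\theta\}\to0$ uniformly, and this probability is the expected mass of the part with $\imath>\theta$. The other part has variance at most $e^\theta\Pi(\by)^2/B$ at each $\by$. Hence
\[
\E\sum_\by|\hat\Pi(\by)-\Pi(\by)|\le2\Pr\{\imath>\theta\}+e^{-n\delta/6}.
\]
Normalizing $\hat\Pi$ at most doubles the sum on the left. For large $n$, the output law of one batch therefore has expected distance at most $\eps/2$ from $\Pi$.

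By Hoeffding's inequality, the average of these distances over the $n^2$ batches exceeds $\eps$ with probability at most $e^{-n^2\eps^2/2}$. This average bounds the distance of $W_{\bx,\nu}$ from $\Pi$. There are only exponentially many choices of $(\bu,r,\mathbf q,\bx)$, so one realization of $\cB$ serves them all.
\end{proof}

\end{document}
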